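\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[totalwidth=465pt,totalheight=645pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}

\title{The Memory Cost of Online Estimation in Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a hidden Markov model with $m$ states, the online EM algorithm stores of the order of $m^3$ numbers in order to estimate $m^2$ transition probabilities. We show that this cost is imposed by the statistical problem and cannot be avoided by a better algorithm. We construct models with $d$ parameters and a concave log-likelihood in which every estimator that keeps $s$ bits and makes $K$ forward passes over the data has a risk at least a constant times $md/(Ks)$ larger than the batch risk. This bound is attained up to a logarithmic factor. It holds with $d$ of order $m^2$ for a ten-letter alphabet and for a Markov chain observed in Gaussian noise. Conversely, in every model with finite alphabet, about $md$ numbers are enough to retain the Fisher information at a given parameter value. Recursive smoothing therefore has the optimal memory size in the worst case. We also show that, without a good initial value, a one-pass estimator may need a memory of order nearly $m^4$, which is almost the size of the record needed by maximum likelihood.

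\

\textbf{Keywords} Hidden Markov Models, Online Estimation, Recursive Smoothing, Fisher Information, Memory Constraints, Minimax Lower Bounds
\end{abstract}

\section{Introduction}

With independent observations, online estimation needs little memory. The score of a model with $d$ parameters is a running sum of $d$ numbers, and the online EM algorithm of \citet{cm09} reaches asymptotic efficiency with one vector of sufficient statistics and a running average.

In a hidden Markov model (HMM), the contribution of an observation to the score depends on the observations that follow it. Two remedies are in use. The first truncates this dependence and works on a window of recent data \citep{km93,ryden97}. The window must then be as long as the time that the filter takes to forget. The second is recursive smoothing \citep{zd88,eam95}, which keeps one copy of the statistics for each of the $m$ possible values of the current state. It underlies the online EM algorithms of \citet{md08} and \citet{cappe11} and the block algorithm of \citet{lcf13}. The derivative of the filter used in recursive maximum likelihood \citep{lm97,tadic10} has the same size. These methods store about $md$ numbers, that is, $m^3$ for a full transition matrix.

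\citet{cappe11} reports an accuracy comparable to that of batch maximum likelihood, and points to the growth of the cost with $m$ as a main limitation. This raises the question of whether the accuracy can be had without the auxiliary array. An estimator is not obliged to compute the E-step or the gradient. It could keep a few sampled paths, a low-rank approximation or a random sketch, and rely on averaging to remove the errors.

We prove that no such method works in general. In the models constructed below, the smallest risk attainable with $s$ bits and $K$ forward passes is
\begin{equation}
  \text{(batch risk)}\times\max\left\{1,\ \frac{\min(md,L)}{Ks}\right\}
  \label{eq:law}
\end{equation}
up to logarithmic factors, where $L$ is the time scale on which the filter forgets. The two terms of the minimum correspond to the two remedies above, so the better of the two cannot be improved upon. When $L$ is large the lower bound has no logarithmic loss. In particular, a one-pass estimator of the transition matrix whose memory is comparable to the size of that matrix may need about $m$ times more observations than a batch estimator. The bound covers all algorithms, randomized or not, with any running time. To our knowledge, it is the first lower bound on the memory needed for efficient estimation in HMMs.

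Section~\ref{sec:setting} defines the estimators, shows that $md$ numbers retain the information, and introduces the models. Section~\ref{sec:discuss} discusses earlier lower bounds and running time. The main results are stated in Section~\ref{sec:results}, and Section~\ref{sec:gauss} transfers them to a Markov chain observed in Gaussian noise. All proofs are in the appendix.

\section{Online Estimation with Limited Memory}
\label{sec:setting}

\subsection{Model and Notations}

The hidden chain $(X_t)_{t\ge0}$ has $m$ states, a known initial distribution $\nu$ and transition matrix $q_\theta$. Given the chain, the observations $Y_1,\dots,Y_n$ are independent, with distributions $g_\theta(X_t,\cdot)$. The parameter $\theta$ belongs to $\Theta\subset\mathbb{R}^d$. We write $|\cdot|$ for the Euclidean norm, and logarithms are natural. The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences.

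\begin{definition}
A \emph{$K$-pass, $s$-bit estimator} has a memory state $M$ in a set of cardinality $2^s$, with a fixed initial value. For $j=1,\dots,K$ and, within each pass, for $t=1,\dots,n$, it performs the update $M\leftarrow F_{j,t}(M,Y_t,\xi)$. It then returns $\hat\theta=F(M,\xi)$. The functions $F_{j,t}$ and $F$ are arbitrary measurable maps, and $\xi$ is a random seed independent of the data.
\end{definition}

Only what is carried from one observation to the next is counted. The clock, the seed, precomputed tables and the workspace used during an update are free. We set
\[
  R_n(K,s)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \E_\theta|\hat\theta-\theta|^2 ,
\]
where the infimum is over $K$-pass, $s$-bit estimators. The \emph{batch risk} $R_n$ is the same infimum over all estimators.

\subsection{Information Retained by Recursive Smoothing}

Fix $\theta_0$, and suppose that $q_\theta$ and $g_\theta$ are differentiable, with fixed supports, near $\theta_0$. Let $h(x',x,y)$ be the gradient of $\log\{q_\theta(x',x)g_\theta(x,y)\}$ at $\theta_0$. By Fisher's identity, the score is the average, under the filter, of the $m$ vectors
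\begin{equation}
  \rho_n(x)=\E_{\theta_0}\left[\left.\sum_{t=1}^n h(X_{t-1},X_t,Y_t)\,\right|\,Y_{1:n},X_n=x\right].
  \label{eq:rho}
\end{equation}
Up to normalization, this is the auxiliary array updated in Proposition~1 of \citet{cappe11}. Allowing for rounding in that recursion gives the following benchmark, which does not depend on any rate of forgetting.

\begin{proposition}
\label{prop:suff}
Let the alphabet be finite and $n\ge2$. Suppose that the nonzero entries of $\nu$, $q_{\theta_0}$ and $g_{\theta_0}$ are at least $\epsilon\in(0,1/2]$, and that the coordinates of $h$ are bounded by $1/\epsilon$. There is a one-pass procedure with $Cmd\log(nd/\epsilon)$ bits such that the Fisher information matrices at $\theta_0$ of $Y_{1:n}$ and of the final memory state differ by a positive semidefinite matrix of trace at most $n^{-2}$.
\end{proposition}

\subsection{Two Shift-Register Models}

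We now build models in which the $m$ vectors $\rho_n(x)$ are nearly unrelated to each other, and in which the observer learns only after a long delay which of them matters.

Let $k\ge2$ and $w=2^k$. Let $\F$ be the field with $w$ elements, written as strings of $k$ bits, and let $\omega$ generate its multiplicative group. Then $1,\omega,\dots,\omega^{k-1}$ is a basis of $\F$ over $\{0,1\}$. The update $v\mapsto\omega v+b$, with $b\in\{0,1\}$, is that of a linear feedback shift register. It is a bijection for each $b$, so two trajectories driven by the same bits never merge.

Let $\mathcal U$ be a set of $D\ge2$ labels, and let $L\ge w$. Put
\[
  p=1/L,\qquad d=wD,\qquad \Theta=[-1/2,1/2]^{\mathcal U\times\F}.
\]
The data consist of independent \emph{episodes}. Each episode has a \emph{body} of length $\ell$ and a hidden \emph{switching time} $\tau$, where $\tau$ and $\ell-\tau+1$ are independent geometric variables on $\{1,2,\dots\}$ with mean $L$. At each time $t$ of the body, the observer obtains a label $U_t$, a fair bit $b_t$ and a sign $\sigma_t\in\{-1,1\}$. At time $\tau$, a hidden register $V_\tau$ is drawn uniformly from $\F$. It then evolves by $V_t=\omega V_{t-1}+b_t$. Given all other variables, the signs are independent and fair, except that $\sigma_\tau$ has mean $\theta(U_\tau,V_\tau)$. The body is followed by a \emph{trailer}, which displays the $k$ bits of $V_\ell$.

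We realize this scheme as an HMM in two ways. In both, the trailer uses $2w-2$ states, the nonempty strings of at most $k$ bits. Such a state emits its first bit, which is deleted at the next transition. The first observation is the first symbol of an episode.

\begin{model}[Unknown transitions]
\label{mod:T}
Take $\mathcal U=\F$, so that $d=w^2$. The episode starts with a \emph{header} of $k$ fair bits, which spell $U_1$. This uses $2w-2$ states, the successive prefixes. The symbols of the body are $(a_t,b_t,\sigma_t)$, where $a_t$ is a further fair bit, and $U_{t+1}=\omega U_t+a_t$.

The body uses the states $[u;a,b,\sigma]_1$ and $[v;a,b,\sigma]_2$, each of which emits $(a,b,\sigma)$. From the complete header $u$, or from $[u;\cdot]_1$, the chain moves to
\begin{align*}
  &[\omega u+a;a,b,\sigma]_1 &&\text{with probability }(1-p)/8,\\
  &[v;a,b,\sigma]_2 &&\text{with probability }p\,\{1+\sigma\theta(u,v)\}/(8w).
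\end{align*}
From $[v;\cdot]_2$, it moves to each $[\omega v+b;a,b,\sigma]_2$ with probability $(1-p)/8$, and to the trailer state $v$ with probability $p$. There are $m=20w-4$ states and ten symbols, and $q_\theta$ is affine in $\theta$.
\end{model}

\begin{model}[Unknown emissions]
\label{mod:E}
Here $D$ is arbitrary and there is no header. The symbols of the body are $(U_t,b_t,\sigma_t)$, with independent uniform labels. The state records $b_t$, whether $t<\tau$, $t=\tau$ or $t>\tau$, and, in the last two cases, $V_t$. At time $\tau$, the pair $(u,\sigma)$ is emitted with probability $\{1+\sigma\theta(u,V_\tau)\}/(2D)$. At other times it is uniform. There are $m=6w$ states and $4D+2$ symbols, and the transition matrix is known.
\end{model}

Let $B_0=0$ and $B_t=\omega B_{t-1}+b_t$. The \emph{key} of the episode is $Z=\omega^{-\ell}(V_\ell-B_\ell)$, so that $V_t=\omega^tZ+B_t$ for $t\ge\tau$. The \emph{context} $\Gamma$ consists of $\ell$, the labels, the bits $b_t$ and, in Model~\ref{mod:T}, the bits $a_t$. Observing an episode amounts to observing $(\Gamma,\sigma)$ first and $Z$ afterwards. With $(e_{u,v})$ the standard basis of $\mathbb{R}^d$, define
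\begin{equation}
  S(z)=\frac1\ell\sum_{t=1}^\ell\sigma_t\,e_{U_t,\,\omega^tz+B_t},\qquad S=S(Z).
  \label{eq:S}
\end{equation}

\begin{proposition}
\label{prop:lik}
Under $\P_0$ and given $\Gamma$, the signs $\sigma$ and the key $Z$ are independent and uniform. The likelihood ratio of one episode is
\[
  \frac{d\P_\theta}{d\P_0}=1+\langle\theta,S\rangle\in[1/2,3/2].
\]
For every $\theta\in\Theta$, the eigenvalues of the Fisher information matrix of one episode lie between $2p/(3d)$ and $2p/d$.
\end{proposition}

The log-likelihood is therefore concave and the information matrix is well conditioned. The $w$ vectors $S(z)$ play the role of the array \eqref{eq:rho}.

\section{Discussion}
\label{sec:discuss}

\subsection{Comparison with Earlier Lower Bounds}

Lower bounds for estimation with limited memory have mostly been developed for independent data. Those of \citet{shamir14} and \citet{sd15} concern a memory that is smaller than the ambient dimension of the parameter. A second line of work, which starts with \citet{raz18} and includes the recent preprints \citet{pre1,pre2}, concerns the search for a parameter among many candidates. We use Raz's theorem for Theorem~\ref{thm:global}.

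Theorems~\ref{thm:info} and~\ref{thm:risk} describe a different obstacle. The memory may be much larger than the parameter, and the information is lost even by a procedure designed for the true value of $\theta$. This cannot happen when the units read by the algorithm are independent, since the score is then a running sum.

Several ingredients of the proof are known. A key that arrives after the data is the mechanism of the index problem in one-way communication \citep{knr99}. Bounds on the trace of the Fisher information of a transcript, combined with the van Trees inequality, are used by \citet{bho20}. The idea that a small memory can carry little information about each of many successive indices appears in \citet{mmn14}, and for several forward passes in \citet{ckm13} and \citet{jn14}. What is new is a model with only $O(w)$ states whose typical output poses an index problem of size $w^3$, and the resulting sharp bound on statistical efficiency.

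\subsection{Numerical Complexity}

The direct update of \eqref{eq:rho} takes $m^4$ operations per observation for a full transition matrix, against $m^2$ for forward-backward smoothing. This gap can be closed at the price of some Monte Carlo error. The following procedure combines backward sampling, as used online by \citet{ow17}, with the blocking device of \citet{schmid92}.

\begin{proposition}
\label{prop:time}
Let $\mathsf N$ be the vector of the $m^2$ transition counts of $X_{0:n}$. For any HMM and any record of length $n\ge m^2$ with positive likelihood, a one-pass randomized procedure that stores $O(m^3)$ numbers and performs $O(nm^2)$ arithmetic operations returns $\hat{\mathsf N}$ with
\[
  \E[\hat{\mathsf N}\,|\,Y_{1:n}]=\E[\mathsf N\,|\,Y_{1:n}],\qquad
  \Cov(\hat{\mathsf N}\,|\,Y_{1:n})\preceq \frac1m\Cov(\mathsf N\,|\,Y_{1:n}).
\]
\end{proposition}

The variance added to the score is thus at most $1/m$ times the missing information. This is useful when the missing information is moderate, which is not the case in Models~\ref{mod:T} and~\ref{mod:E}. The lower bounds below hold whatever the running time.

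\section{Main Results}
\label{sec:results}

The first result limits the information that a small memory can retain. Set
\[
  \kappa=\frac1{wd}+\frac{\log(L)\log(wd)}{L}.
\]

\begin{theorem}
\label{thm:info}
In Model~\ref{mod:T} or~\ref{mod:E}, run a $K$-pass, $s$-bit estimator on $N$ episodes, where $s\ge d$ and $Np\ge wd$. For every value of the seed and every $\theta\in\Theta$, the Fisher information matrix $I_M(\theta)$ of the final memory state satisfies
\[
  \tr I_M(\theta)\le 460\,Ks\kappa\,Np .
\]
\end{theorem}

By Proposition~\ref{prop:lik}, the corresponding trace for the full data is at least $2Np/3$. Hence at most a fraction $690Ks\kappa$ of the information survives. The next theorem gives the consequence for estimation, and shows that it is sharp.

\begin{theorem}
\label{thm:risk}
In Model~\ref{mod:T} or~\ref{mod:E}, let $n\ge CwdL^2$ and $K\ge1$. The following properties hold.
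\begin{enumerate}
\item[(i)] $c\,d^2L^2/n\le R_n\le C\,d^2L^2/n$.
\item[(ii)] If $s\ge d$, then
\[
  R_n(K,s)\ge c\,R_n\max\left\{1,\ \frac1{Ks}\min\left(md,\ \frac{L}{\log(L)\log(md)}\right)\right\}.
\]
\item[(iii)] If $s\ge Cd\log n$, then
\[
  R_n(K,s)\le C\,R_n\max\left\{1,\ \frac{\min(md,L)\log n}{Ks}\right\}.
\]
\end{enumerate}
\end{theorem}

Take $L$ of order $md\log^2(md)$ and $n$ polynomial in $md$. A risk within a constant factor of $R_n$ then requires $Ks\ge c'md$, where $c'$ depends only on that factor. It is achieved in one pass with $O(md\log(md))$ bits. In Model~\ref{mod:T}, $md$ is of order $m^3$. In Model~\ref{mod:E}, it is of order $m^2$ times the size of the alphabet. These are the sizes of the two auxiliary arrays that the online EM algorithm keeps for transitions and emissions.

The restriction to forward reading is essential. An estimator allowed to return to the beginning of the current episode can read the key first and then compute $S$. It attains the order of $R_n$ with $O(d\log n)$ bits. With the same memory, an estimator that only makes complete forward passes needs about $m$ of them, up to a logarithmic factor.

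Proposition~\ref{prop:suff} is local, since it presupposes a value $\theta_0$. The last theorem shows that cubic memory need not suffice when no such value is available.

\begin{theorem}
\label{thm:global}
For infinitely many $m$, there is a finite family of HMMs with $m$ states, three symbols and known emissions that has the following properties as $m\to\infty$.
\begin{enumerate}
\item[(i)] Maximum likelihood identifies the true member from $Cm^4/\log^2m$ observations, with probability tending to one.
\item[(ii)] A one-pass estimator with at most $cm^4/\log^4m$ bits and at most $m^{c\log m}$ observations identifies a uniformly chosen member with probability tending to zero.
\end{enumerate}
\end{theorem}

The proof writes a parity function as a hidden state machine, following \citet{kearns94} and \citet{mr06}. Their encodings use a number of states proportional to the number of unknown bits. Ours places nearly $m^2$ unknown bits in the transitions between $m$ states.

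\section{Application to Gaussian HMMs}
\label{sec:gauss}

The main example of \citet{cappe11} is a Markov chain observed in scalar Gaussian noise, and his theoretical results assume positive transition probabilities. The bounds of Theorem~\ref{thm:risk} persist in that setting.

\begin{corollary}
\label{cor:gauss}
Take Model~\ref{mod:T} with $L=k^2w^3$, and let $n\ge Cw^3L^2$. Let $f(x)\in\{1,\dots,10\}$ be the symbol emitted by state $x$. Consider the chain with transition probabilities $(1-n^{-4})q_\theta(x,x')+n^{-4}/m$, observed through
\[
  Y_t=\mu(X_t)+\zeta_t .
\]
Here the $\mu(x)$ are distinct known levels with $|\mu(x)-f(x)|\le n^{-4}$, and the $\zeta_t$ are independent centered Gaussian variables of variance $\upsilon=1/(32\log n)$. In this model, for $s\ge Cm^2\log n$,
\[
  c\max\left\{1,\frac{m^3}{Ks}\right\}\le\frac{R_n(K,s)}{R_n}\le C\max\left\{1,\frac{m^3\log n}{Ks}\right\}.
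\]
\end{corollary}

For the smallest admissible $n$, the transition probabilities are bounded below by a fixed negative power of $m$, and the signal-to-noise ratio is of order $\log m$.

\section{Conclusions}

The auxiliary array of the online EM algorithm has the smallest size, up to a logarithmic factor, that allows one pass over the data to retain the Fisher information in every HMM. In the worst case, a smaller memory must be paid for in proportion, either in observations or in passes.

These are worst-case statements. The models forget slowly, as they must: when the forgetting time is short, a window of recent observations is cheap, in agreement with \eqref{eq:law}. The sample sizes are polynomial in $m$ but large. We have not proved that the online EM iterates themselves attain the batch risk in these models, since the upper bounds use simpler estimators built on the same array. It remains open whether the lower bound extends to passes made in both directions, and whether a smaller memory suffices for the transition matrix when the missing information is comparable to the observed information.

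\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Let $h_+$ be obtained by adding $2/\epsilon$ to each coordinate of $h$. Starting from $\alpha_0=\nu$ and $\beta_0=0$, run the unnormalized smoothing recursion at $\theta_0$:
\begin{align*}
  \alpha_t(x)&=\sum_{x'}\alpha_{t-1}(x')q(x',x)g(x,Y_t),\\
  \beta_t(x)&=\sum_{x'}\{\beta_{t-1}(x')+\alpha_{t-1}(x')h_+(x',x,Y_t)\}q(x',x)g(x,Y_t).
\end{align*}
The score is obtained by subtracting $2n/\epsilon$ from each coordinate of $\sum_x\beta_n(x)/\sum_x\alpha_n(x)$.

After each step, round the logarithm of every nonzero entry to a multiple of $\delta=\epsilon/(12n^3d)$. These logarithms are $O(n\log(1/\epsilon))$, so each entry takes $O(\log(nd/\epsilon))$ bits. All coefficients of the recursion are nonnegative, so the final entries are correct within a factor $e^{n\delta}$. Each coordinate of the score is then known within $(3n/\epsilon)(e^{2n\delta}-1)\le1/(nd)$. The difference of the two information matrices is the expected conditional covariance of the score given the memory state. Its trace is therefore at most $n^{-2}$.
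\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lik}]
For $1\le t\le l$ we have $\P(\tau=t,\ell=l)=p^2(1-p)^{l-1}$. Thus $\tau$ is uniform on $\{1,\dots,\ell\}$ given $\Gamma$, and
\begin{equation}
  \E[\ell^{-1}]=p,\qquad \E[\ell^{-2}]=\frac{p^2\log L}{1-p}\le2p^2\log L .
  \label{eq:ell}
\end{equation}
Since $V_\tau$ is uniform, $Z=\omega^{-\tau}(V_\tau-B_\tau)$ is uniform and independent of $(\Gamma,\tau)$. Given $(\Gamma,Z,\tau)$, a sign sequence has probability $2^{-\ell}\{1+\sigma_\tau\theta(U_\tau,\omega^\tau Z+B_\tau)\}$. Averaging over $\tau$ gives the likelihood ratio. Its range follows because the $\ell^1$ norm of $S$ is at most one.

Given $\ell$, each pair $(U_t,\omega^tZ+B_t)$ is uniform on $\mathcal U\times\F$. Under $\P_0$ the signs are independent and centered, so $\E_0[SS^{\mathsf T}]=(p/d)\mathrm{Id}$. The information matrix is $\E_0[SS^{\mathsf T}/(1+\langle\theta,S\rangle)]$, which gives the bounds on its eigenvalues.
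\end{proof}

Note that $S$ is odd in $\sigma$. A function of the episode that is unchanged by $\sigma\mapsto-\sigma$ therefore has the same expectation under $\P_\theta$ and $\P_0$. This is used several times below.

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Given the record, the hidden chain is Markov in reversed time. Its kernel at time $t$ is proportional to $\phi_{t-1}(x')q(x',x)$, where $\phi_t$ is the filter. States of zero filter probability are ignored. Cut time into blocks of length $m^2$, the last one possibly shorter, and store the filters of the current block.

At the end of block $i$, draw $m$ independent backward paths through the block from each final state $x$. Let $\hat T_i(x)$ be the average, over these paths, of their transition counts plus the value of $\hat T_{i-1}$ at their initial state, with $\hat T_0=0$. Return the average of the last $\hat T_i$ under $\phi_n$. At each time step, alias tables for the backward kernel take $O(m^2)$ operations, and each of the $m^2$ paths then advances in constant time. Adding the values of $\hat T_{i-1}$ takes $O(m^4)$ operations per block. This gives the stated costs.

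Let $T_i(x)$ be the exact conditional expectation of the counts up to the end of block $i$, given the final state $x$. Let $\hat R_i$ be the empirical transition matrix of the sampled paths across that block. Then
\[
  \hat T_i-T_i=\varepsilon_i+\hat R_i(\hat T_{i-1}-T_{i-1}).
\]
The errors $\varepsilon_i(x)$ are independent and centered, with covariances $\Sigma_i(x)/m$. Here $\Sigma_i(x)$ is the covariance, for one backward path from $x$, of its counts plus $T_{i-1}$ at its initial state.

The final error is $\sum_{i,x}\hat\pi_i(x)\varepsilon_i(x)$. The probability vector $\hat\pi_i$ depends only on the paths drawn in later blocks, and its mean is the smoothing distribution $\pi_i$ at the end of block $i$. The terms are thus centered and uncorrelated. Since $\E[\hat\pi_i(x)^2]\le\pi_i(x)$, their total covariance is at most $m^{-1}\sum_{i,x}\pi_i(x)\Sigma_i(x)$. By the martingale decomposition along the reversed chain, this last sum is at most $\Cov(\mathsf N|Y_{1:n})$.
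\end{proof}

Theorem~\ref{thm:info} rests on two lemmas. Call $(U_t,\omega^t,B_t)$ the \emph{cell} of time $t$, and let $H$ be the largest number of times in the body that share a cell. It is a function of $\Gamma$. Put $W_u=\sum_t\sigma_t\1\{U_t=u\}$. For a nonempty set $A\subset\{-1,1\}^\ell$, let $\lambda(A)$ be its uniform probability, and let $\E_A$ denote the average over $\sigma$ uniform in $A$, with $\Gamma$ fixed. The first lemma says that knowing $\sigma\in A$ cannot be informative about $S(z)$ for many keys at once.

\begin{lemma}
\label{lem:set}
For every $\Gamma$ and $A$,
\[
  \frac1w\sum_{z\in\F}|\E_AS(z)|^2\le\frac{2H}{\ell^2}\log\frac1{\lambda(A)}+\frac1{w\ell^2}\sum_{u\in\mathcal U}\E_A[W_u^2].
\]
\end{lemma}

\begin{proof}
Let $x_t=\E_A\sigma_t$. The relative entropy of the uniform distribution on $A$ with respect to $\lambda$ is $\log(1/\lambda(A))$. It is at least the sum of the relative entropies of the marginals. Pinsker's inequality then gives the known bound \citep{imr14}
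\begin{equation}
  \sum_tx_t^2\le2\log(1/\lambda(A)).
  \label{eq:chang}
\end{equation}

Two affine maps of $\F$ with different slopes agree at exactly one point. Hence the proportion of keys $z$ for which $\omega^tz+B_t=\omega^{t'}z+B_{t'}$ is
\[
  \1\{\omega^t=\omega^{t'},B_t=B_{t'}\}+\frac1w-\frac1w\1\{\omega^t=\omega^{t'}\}.
\]
Multiply by $x_tx_{t'}\1\{U_t=U_{t'}\}$ and sum over $t$ and $t'$. The last term gives minus a sum of squares and can be dropped. Therefore
\[
  \frac{\ell^2}w\sum_z|\E_AS(z)|^2\le\sum_{\text{cells}}\Bigl(\sum_{t\text{ in the cell}}x_t\Bigr)^2+\frac1w\sum_u(\E_AW_u)^2 .
\]
The first sum on the right is at most $H\sum_tx_t^2$ by the Cauchy--Schwarz inequality. Conclude with \eqref{eq:chang} and Jensen's inequality.
\end{proof}

\begin{lemma}
\label{lem:cells}
$\E[H/\ell^2]\le4p\kappa$.
\end{lemma}

\begin{proof}
Fix $\ell$ and a cell. Its slope $\omega^t$ occurs once every $w-1$ steps. Since $w-1\ge k$, the fresh bits received between two such times make $B_t$ uniform and independent of its earlier values at those times. The same holds for $U_t$, independently of $B_t$. The number of visits to the cell is thus at most one plus a binomial variable with at most $\ell/(w-1)$ trials and success probability $1/d$. There are fewer than $wd$ cells, so
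\[
  \E[H|\ell]\le\log\E[e^H|\ell]\le\log(wd)+1+\frac{(e-1)\ell}{(w-1)d}\le2\log(wd)+\frac{3\ell}{wd}.
\]
The claim follows from \eqref{eq:ell}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Fix the seed and $\theta$. Index the episodes by $i$, and write $\sigma^i$ for the signs of episode $i$.

\emph{Step 1: the information is additive over episodes.} Let $M^-_{ij}$ and $M^+_{ij}$ be the memory states just before and just after the body of episode $i$ in pass $j$. The \emph{transcript} $\mathcal T$ consists of all these states, all the contexts and all the keys. It determines the final state, so it suffices to bound its information matrix $I_{\mathcal T}$.

Let $A_i$ be the set of sign sequences which, placed in the body of episode $i$, lead from $M^-_{ij}$ to $M^+_{ij}$ for every $j$. This set is determined by $\mathcal T$, because the contexts give the other symbols and the clock. Following the computation in its natural order shows that, for fixed contexts and keys, the signs produce a given attainable transcript if and only if $\sigma^i\in A_i$ for every $i$.

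It follows that the episodes are conditionally independent given $\mathcal T$. It also follows that the likelihood of $\mathcal T$ is proportional, as a function of $\theta$, to
\[
  \prod_{i=1}^N\{1+\langle\theta,\bar S_i(Z_i)\rangle\},\qquad\text{where }\bar S_i(z)=\E_{A_i}S_i(z).
\]
Let $\eta_i=S_i/(1+\langle\theta,S_i\rangle)$ be the score of episode $i$. The score of $\mathcal T$ is the sum of the vectors
\[
  \E_\theta[\eta_i|\mathcal T]=\frac{\bar S_i(Z_i)}{1+\langle\theta,\bar S_i(Z_i)\rangle}.
\]
For $i\ne i'$, conditional independence gives
\[
  \E_\theta\bigl\langle\E_\theta[\eta_i|\mathcal T],\E_\theta[\eta_{i'}|\mathcal T]\bigr\rangle=\E_\theta\langle\eta_i,\eta_{i'}\rangle=0,
\]
since the scores of different episodes are independent and centered. Hence
\begin{equation}
  \tr I_{\mathcal T}(\theta)\le4\sum_{i=1}^N\E_\theta|\bar S_i(Z_i)|^2 .
  \label{eq:add}
\end{equation}

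\emph{Step 2: earlier passes reveal little about each key.} Let $G$ be the list of memory states at the start of passes $2,\dots,K$. Let $\mathcal F_i$ be generated by the episodes before $i$, together with $\Gamma_i$ and $\sigma^i$. Since every pass runs forward, $A_i$ is determined by $\mathcal F_i$ and $G$. So is the function $\psi_i(z)=|\bar S_i(z)|^2$, which takes values in $[0,1]$.

Let $\pi_i$ be the distribution of $Z_i$ given $\mathcal F_i$, and let $\pi_i'$ be its distribution given $\mathcal F_i$ and $G$. By Proposition~\ref{prop:lik}, $\pi_i(z)\le3/w$. The variational inequality for relative entropy and the bound $e^x\le1+2x$ on $[0,1]$ give
\[
  \sum_z\pi_i'(z)\psi_i(z)\le\mathrm{KL}(\pi_i'|\pi_i)+\log\sum_z\pi_i(z)e^{\psi_i(z)}
  \le\mathrm{KL}(\pi_i'|\pi_i)+\frac6w\sum_z\psi_i(z).
\]
With $\Ent$ denoting Shannon entropy,
\[
  \E_\theta\mathrm{KL}(\pi_i'|\pi_i)=\Ent(G|\mathcal F_i)-\Ent(G|\mathcal F_i,Z_i).
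\]
Both $\mathcal F_i$ and $Z_i$ are included in $\mathcal F_{i+1}$. These differences therefore sum to at most $\Ent(G)\le Ks$, and
\begin{equation}
  \sum_i\E_\theta|\bar S_i(Z_i)|^2\le Ks+6\sum_i\E_\theta\Bigl[\frac1w\sum_z|\bar S_i(z)|^2\Bigr].
  \label{eq:decouple}
\end{equation}

\emph{Step 3: the contribution of one episode.} We bound the two terms given by Lemma~\ref{lem:set} for $A=A_i$. Condition on the earlier episodes and on $\Gamma_i$. The set $A_i$ contains $\sigma^i$ and belongs to a fixed family of at most $2^{2Ks}$ nonempty sets, indexed by the possible values of $(M^-_{ij},M^+_{ij})_{j\le K}$. The conditional distribution of $\sigma^i$ is at most $\frac32\lambda$. Summing over the family, the conditional expectation of $1/\lambda(A_i)$ is at most $\frac32\,2^{2Ks}$. By Jensen's inequality, that of $\log(1/\lambda(A_i))$ is at most $2Ks$. By Lemma~\ref{lem:cells}, the first term has expectation at most $16Ks\,p\kappa$.

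Given $\mathcal T$, the density of $\sigma^i$ with respect to the uniform distribution on $A_i$ is at least $1/3$. Thus $\E_{A_i}[W_u^2]\le3\E_\theta[W_u^2|\mathcal T]$. Since $W_u^2$ is even in the signs,
\[
  \E_\theta\Bigl[\ell^{-2}\sum_uW_u^2\Bigr]=\E_0\Bigl[\ell^{-2}\sum_uW_u^2\Bigr]=\E[\ell^{-1}]=p .
\]
The second term therefore has expectation at most $3p/w$.

Inserting these bounds in \eqref{eq:decouple} and \eqref{eq:add} yields
\[
  \tr I_{\mathcal T}(\theta)\le4Ks+384\,Ks\kappa Np+72\,Np/w .
\]
The assumptions give $1\le\kappa Np$ and $1/w\le Ks\kappa$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Projecting an estimate on $\Theta$ can only reduce its loss, so we may assume that the loss is at most $d$.

The total length of $N$ episodes is a sum of $2N$ independent geometric variables of mean $L$, plus a number between $0$ and $NL$. By Chernoff's bound for the binomial distribution, outside an event of probability $2e^{-cn/L}$, the first $n$ observations contain $N_-=\lfloor n/(8L)\rfloor$ complete episodes and are contained in the first $N_+=\lceil n/L\rceil$ episodes. When the constant in $n\ge CwdL^2$ is large, $2de^{-cn/L}$ is an arbitrarily small multiple of $d^2L^2/n$. We may thus prove the lower bounds with $N=N_+$ episodes and the upper bounds with $N=N_-$ episodes. In both cases, $Np$ is of order $n/L^2$ and is at least $wd$.

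\emph{Lower bounds.} Give the coordinates of $\theta$ independent priors with density $2\cos^2(\pi x)$ on $[-1/2,1/2]$. This density has Fisher information $4\pi^2$. The van Trees inequality \citep{gl95} states that an estimator based on a statistic with information matrix $I(\theta)$ has Bayes risk at least
\[
  \frac{d^2}{\sup_\theta\tr I(\theta)+4\pi^2d}.
\]
Its regularity conditions hold because our statistics are discrete, and their likelihood ratios with respect to $\P_0$ are polynomials in $\theta$ with uniformly bounded logarithmic derivatives.

For the full data, $\tr I\le2Np$, and the Bayes risk is at least $d^2/(42Np)$. For a $K$-pass, $s$-bit estimator with a fixed seed, we use Theorem~\ref{thm:info} and $d\le Ks\kappa Np$. The Bayes risk is then at least $d^2/(500Ks\kappa Np)$, and this bound survives averaging over the seed. Since $w\le m\le20w$, this gives the lower bound in (i), and gives (ii) once (i) is complete.

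\emph{Upper bounds.} For $1\le r\le\infty$, let $S^r$ be defined as $S$, with the sum in \eqref{eq:S} restricted to $t\le r$. Put $p_r=\E[\min(\ell,r)/\ell^2]$. Then $p_\infty=p$, and keeping only the terms with $\ell\le r$ gives
\[
  p_r\ge p\{1-(1-p)^r\}\ge\tfrac12\,p\min(1,rp).
\]
The computation in the proof of Proposition~\ref{prop:lik} shows that $\E_\theta S^r=(p_r/d)\theta$, and that each coordinate of $S^r$ has second moment $p_r/d$. Each coordinate of $(d/p_r)S^r$ is thus unbiased, with variance at most $d/p_r$. Averaging $(d/p)S$ over the episodes gives a risk of at most $d^2/(Np)$, which completes (i).

For (iii) we use two procedures. Both keep $d$ running sums, whose terms are rounded to multiples of $n^{-3}$. This takes $O(d\log n)$ bits. Since $d/p_r\le2dL^2\le n$, rounding changes each estimated coordinate by at most $n^{-2}$, which is negligible.

The first procedure is recursive smoothing on part of the coordinates. Split the coordinates into $J\le d$ groups of nearly equal size. During an episode, maintain the partial sums defining $\ell S(z)$ for all $z\in\F$ and for the coordinates in one group. When the trailer arrives, keep the values for $z=Z$. This takes $O(w\lceil d/J\rceil\log n)$ bits, so we can choose $J\le C\max(1,wd\log(n)/s)$. Use $K'=\min(K,J)$ passes, and in pass $j$ treat group $iK'+j$ modulo $J$ during episode $i$. Every group is treated in at least $\lfloor NK'/J\rfloor\ge1$ distinct episodes. The risk is at most
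\[
  C\,\frac{d^2}{Np}\max\left\{1,\frac{wd\log n}{Ks}\right\}.
\]

The second procedure uses a window. Let $r_0=\lfloor s/(C\log n)\rfloor\ge1$. In pass $j$, store $(t,U_t,B_t,\sigma_t)$ for the times $(j-1)r_0<t\le jr_0$ of the current body. Add their contribution when the trailer arrives. After $K$ passes this gives the sum of the $S^r$ with $r=Kr_0$. The risk is at most
\[
  \frac{d^2}{Np_r}\le C\,\frac{d^2}{Np}\max\left\{1,\frac{L\log n}{Ks}\right\}.
\]
The better of the two procedures proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We use the following theorem of \citet{raz18}. There is $\alpha>0$ with this property. Let $y$ be uniform in $\{0,1\}^r$. Consider a procedure with at most $r^2/25$ bits and arbitrary time-dependent updates, which reads once at most $2^{\alpha r}$ pairs $(a,\langle a,y\rangle\bmod2)$, where the vectors $a$ are independent and uniform. Then it returns $y$ with probability $O(2^{-\alpha r})$.

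\emph{The family.} Let $w=2^k$, $J=2k^2$ and $r=Jw^2/2$. View $y\in\{0,1\}^r$ as a polynomial of degree less than $J/2$ over the field with $2^{w^2}$ elements. Evaluate it at $J$ fixed distinct points, and write the values as binary $w\times w$ arrays $x_1,\dots,x_J$. These arrays are linear in $y$ modulo 2, and any $J/2$ of them determine $y$.

An episode starts with a hidden bit equal to zero and goes through $J$ stages. Stage $j$ consists of a geometric number of rounds with mean $40w^2\log w$, followed by a separator symbol. In a round, the chain first emits $k$ fair bits, which spell a row $u$. In a single transition, it then draws a uniform column $v$ and a fair bit $b$, and adds $b\,x_j(u,v)$ to the hidden bit modulo 2. It then emits the $k+1$ bits of $(b,v)$. After the last stage it emits the hidden bit.

The state only needs to hold the stage, the hidden bit, and either a prefix of $u$, a suffix of $(b,v)$ or a marker. Thus $m$ is of order $Jw$, $k$ is of order $\log m$, and $r^2$ is of order $m^4/\log^4m$. The last symbol of the episode is $\langle a,y\rangle\bmod2$. Given the pairs $(u,v)$, the vector $a$ is a linear function of the bits $b$. The distribution of the other symbols does not depend on $y$.

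\emph{Good episodes.} A stage has fewer than $4w^2\log w$ rounds with probability at most $1/10$. If it has at least that many, it misses some pair $(u,v)$ with probability at most $w^{-2}$. So it visits all pairs with probability at least $3/4$. Call an episode \emph{good} if at least $J/2$ of its stages visit all pairs. By Hoeffding's inequality, an episode fails to be good with probability at most $e^{-J/8}$.

In a good episode, the linear map from the bits $b$ to $a$ is onto. Indeed, if $y$ is orthogonal to its range, then $J/2$ of the arrays $x_j$ vanish, and $y=0$. Hence $a$ is uniform given the pairs $(u,v)$.

\emph{Proof of (i).} With probability tending to one, the first $2r$ episodes are good, their vectors $a$ span $\{0,1\}^r$, and their total length is at most $Cr^2k^2$. The true $y$ is then the only value with positive likelihood.

\emph{Proof of (ii).} Consider a one-pass estimator with at most $r^2/25$ bits that reads $n\le e^{J/16}$ observations. These involve at most $n$ episodes. We turn it into a procedure for Raz's problem. Use the seed to draw the numbers of rounds and the pairs $(u,v)$ for $n$ episodes. Give up if one of these episodes is not good, which has probability at most $e^{-J/16}$.

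On receiving the $i$th pair $(a,\langle a,y\rangle\bmod2)$, use the seed to choose the bits $b$ of episode $i$ uniformly among those that produce $a$. Feed the resulting episode to the estimator. This reproduces exactly the distribution of good episodes, and only the memory of the estimator is carried from one pair to the next. For each fixed seed, Raz's theorem applies once $k$ is large. The probability of success is at most $e^{-J/16}+O(2^{-\alpha r})$, which tends to zero. Finally, $e^{J/16}\ge m^{c\log m}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Add independent Gaussian noise of variance $\upsilon$ to the output of Model~\ref{mod:T}. By coupling the chains and then the noises, the resulting record is within total variation distance $n^{-3}(1+\upsilon^{-1/2})$ of the record in the corollary. An estimator can add this noise itself, using its seed to reproduce the same values in every pass.

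Conversely, rounding to the nearest symbol recovers the output of Model~\ref{mod:T}, except with probability at most $2ne^{-1/(8\upsilon)}=2n^{-3}$. Neither operation uses memory. As the loss is at most $d$, the minimax risks of the two models differ by $O(d/n^2)$, with or without a memory constraint. This is negligible compared with $d^2L^2/n$. Theorem~\ref{thm:risk} gives the result, since $md$ and $L/\{\log(L)\log(md)\}$ are both of order $m^3$.
\end{proof}

\end{document}
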